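# The Gaussian Causal Cognitive Interference Channel When the Primary Source Does Not Know the Cooperation Link: Outer Bounds and an Approximate Capacity Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Causal Cognitive Interference Channel (CCIC) the primary source is overheard but hears nothing, so it cannot measure the link on which cooperation relies. The known approximately optimal schemes nevertheless tune the primary code to that link. This paper asks what is achievable when one primary code must serve $K$ possible states of the cognitive pair, and must also be decodable when that pair is absent. The other terminals know the state.

For the single-antenna Gaussian channel with independent noises, every primary code is shown to determine a set of signal levels, which bounds the cognitive rate in each state through an explicit formula. Conversely, for each set of levels, one primary code approximately meets the formula in all states at once. This second part needs a condition, which holds whenever only the cooperation link is unknown, and whenever the interference at the cognitive receiver is weak in every state. The capacity region is then determined to within $4\log_2(4K+3)+54$ bits. For any $K$, the gap is also at most doubly logarithmic in the largest gain.

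For the symmetric channel in weak interference the approximating region is an explicit polyhedron. The known bound on $R_{\mathsf p}+2R_{\mathsf c}$ becomes a bound on the primary rate plus the cognitive rates of two different states, and the weaker cooperation link governs it. With interference exponent $\alpha$, not knowing the link costs the cognitive pair up to $\frac14\min\{\alpha,1-\alpha\}$ generalized degrees of freedom, and this value is attained.

## I. Introduction

The CCIC has a primary source PTx and a cognitive source CTx, with destinations PRx and CRx. The CTx is full-duplex and listens to the PTx over a noisy in-band link of gain $\mathsf C$. The PTx has no channel output.

Cardone, Tuninetti and Knopp [1] completed the constant gap characterization of the symmetric Gaussian CCIC. Their primary code depends on $\mathsf C$: both the types of messages and their powers change from one range of $\mathsf C$ to the next. However, $\mathsf C$ is measured at the CTx, and nothing in the model carries the measurement back. A licensed transmitter may not even know whether a cognitive pair is present. *Does the primary source need to know who is listening?* More precisely, which rates can one primary code offer to a whole family of possible cognitive pairs?

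### A. Related past work

*1) Interference channel (IC) with source cooperation.* Prabhakaran and Viswanath [3] approximated the sum-capacity with two equally strong cooperation links. In their scheme a source hands data to the other source ahead of time, so that interference can later be cancelled. The binning scheme of [4], used in [1], does likewise. Wang and Tse [5] treated out-of-band links. For unilateral in-band cooperation, [2] covers a large set of gains, and [1] settles the symmetric case through bounds on $2R_{\mathsf p}+R_{\mathsf c}$ and $R_{\mathsf p}+2R_{\mathsf c}$. In the feedback scheme of Suh and Tse [6], a source forwards past interference to its own receiver, which decodes backward. All these works assume that every terminal knows every gain. We use both advance delivery and forwarding.

*2) Channel uncertainty.* Raja, Prabhakaran and Viswanath [7] found the capacity region of the finite-state compound Gaussian IC to within one bit, using multilevel superposition. Their sources do not overhear each other, neither knows the state, and the rates do not vary with it. Cooperation links that may be absent were studied for broadcast and multiple access channels in [8], [9]. We know of no capacity approximation for an IC whose overhearing link has unknown strength.

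*3) Codes observed at other signal-to-noise ratios.* Bandemer and El Gamal [10] and Bustin and Shamai [11] measure the disturbance caused by a code through its mutual information or estimation error at unintended receivers. Our converse adopts this viewpoint. The language of signal levels comes from [12].

### B. Contributions

1. We bound the cognitive rate, for all gains, in terms of one function of the primary code: its mutual information over a Gaussian channel as the gain varies.
2. We construct a primary code whose unused levels carry the top levels of its own next block. Under Condition (A) of Section IV, it approximately meets the outer bound in all states together. No symmetry is assumed.
3. For the symmetric channel in weak interference, we reduce the region to explicit inequalities and compute the price of not knowing $\mathsf C$. The region of [1] is the case of one state.

Throughout, the noises are independent and the primary code must also work without the cognitive pair.

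### C. Paper organization

Section II gives the model and Section III the outer bounds. Section IV states the gap result, describes the scheme and treats the symmetric channel. Section V concludes. Two proofs are in the Appendices.

### D. Notation

Logarithms are in base 2. We write $x\vee y$ for the maximum, $x\wedge y$ for the minimum, and $[x]^+=x\vee0$. The interval $(x,y]$ is the set of integers $i$ with $x<i\le y$, which is empty if $x\ge y$. The symbol $\bar h$ denotes differential entropy minus $\log(\pi\mathrm e)$ per complex coordinate, so unit Gaussian noise has $\bar h=0$.

## II. System Model

### A. The Gaussian noise channel

As in [1], let

$$
\begin{aligned}
T_{\mathsf p}&=\sqrt{\mathsf I_{\mathsf p}}\,\mathrm e^{\mathrm j\theta_{\mathsf p}}X_{\mathsf p}+Z_{\mathsf c},&
Y_{\mathsf c}&=\sqrt{\mathsf S_{\mathsf c}}\,X_{\mathsf c}+T_{\mathsf p},\\
T_{\mathsf c}&=\sqrt{\mathsf I_{\mathsf c}}\,\mathrm e^{\mathrm j\theta_{\mathsf c}}X_{\mathsf c}+Z_{\mathsf p},&
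Y_{\mathsf p}&=\sqrt{\mathsf S_{\mathsf p}}\,X_{\mathsf p}+T_{\mathsf c},\\
T_{\mathsf f}&=\sqrt{\mathsf C}\,X_{\mathsf p}+Z_{\mathsf f}.
\end{aligned}\tag{1}
$$

The PRx, CRx and CTx observe $Y_{\mathsf p}$, $Y_{\mathsf c}$ and $T_{\mathsf f}$, respectively. The noises are independent, white and $\mathcal{CN}(0,1)$. Each input has average power at most 1.

### B. Codes with an uninformed primary source

The gain $\mathsf S_{\mathsf p}$ is fixed. The *state* $s=(\mathsf S_{\mathsf c},\mathsf I_{\mathsf p},\mathsf I_{\mathsf c},\mathsf C,\theta_{\mathsf p},\theta_{\mathsf c})$ belongs to a set $\mathcal S$ of $K$ elements and stays constant during transmission.

**Definition 1.** A code of length $N$ has one primary encoder $X_{\mathsf p}^N(W_{\mathsf p})$ of rate $R_{\mathsf p}$. For each $s\in\mathcal S$ it has a cognitive encoder $X_{\mathsf ci}(W_{\mathsf c},T_{\mathsf f}^{i-1})$ of rate $R_{\mathsf c}(s)$ and two decoders. It also has a primary decoder for the case $X_{\mathsf c}\equiv0$. The messages are independent and uniform. The capacity region $\mathcal C(\mathcal S)$ is the closure of the set of vectors $(R_{\mathsf p},(R_{\mathsf c}(s))_{s})$ for which all the error probabilities can be made to vanish as $N\to\infty$.

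The requirement for $X_{\mathsf c}\equiv0$ is automatic if some state has $\mathsf C=0$, since the PRx can then simulate the CTx.

### C. Levels

The *level* of a gain $G$ is $\lambda(G)=\lfloor\log(1\vee G)\rfloor$. With $\lambda=\lambda(G)$,

$$
G<2^{\lambda+1},\qquad 2^\lambda\le1+G\le3\cdot2^\lambda,\qquad G\ge2^\lambda\ \text{ if }\lambda\ge1.\tag{2}
$$

Suppressing the dependence on $s$, we set

$$
a=\lambda(\mathsf S_{\mathsf p}),\quad b=\lambda(\mathsf I_{\mathsf p}),\quad c=\lambda(\mathsf I_{\mathsf c}),\quad d=\lambda(\mathsf S_{\mathsf c}),\quad k=\lambda(\mathsf C),\quad v=[d-c]^+.
$$

Informally, level $x$ of the primary signal has power about $2^{-x}$, and larger $x$ means deeper. The CTx hears the levels $(0,k]$, and the levels $(0,b]$ reach the CRx.

## III. Outer Bounds on the Capacity Region

### A. The profile of a primary code

The *profile* of a primary encoder is

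$$
\Phi(G)=\tfrac1N I\big(X_{\mathsf p}^N;\sqrt G X_{\mathsf p}^N+Z^N\big),\qquad G\ge0,
$$

where $Z^N$ is independent unit Gaussian noise. It is nondecreasing, and

$$
\Phi(G)\le\log(1+G),\qquad \Phi(\kappa G)\le\Phi(G)+\log\kappa\quad(\kappa\ge1).\tag{3}
$$

The second inequality follows from $h(\sqrt{\kappa G}X_{\mathsf p}^N+Z^N)\le h(\sqrt{\kappa G}X_{\mathsf p}^N+\sqrt\kappa Z^N)$. By maximal ratio combining, two observations of $X_{\mathsf p}^N$ with gains $G,G'$ and independent unit noises carry information $N\Phi(G+G')$.

In this section and in Section IV-A we omit superscripts $N$ and terms that vanish after division by $N$. Fano's inequality for $X_{\mathsf c}\equiv0$ gives

$$
\Phi(G)\le R_{\mathsf p}\le\Phi(\mathsf S_{\mathsf p})\quad\text{for all }G.\tag{4}
$$

**Lemma 1.** *Let $Y=gX_{\mathsf p}+A$, where $|g|^2=G$ and $\mathbb E\|A\|^2\le NQ$. The vector $A$ may depend arbitrarily on $(X_{\mathsf p},T_{\mathsf f})$. Then*

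$$
\tfrac1N\bar h(Y)\le\Phi(G/Q)+\log(2Q),\qquad
\tfrac1N\bar h(Y|T_{\mathsf f})\le\Phi(\mathsf C+G/Q)-\Phi(\mathsf C)+\log(2Q).
$$

*Proof.* In the manner of [14], let $Y'=gX_{\mathsf p}+Z'$, where $Z'$ is white Gaussian of variance $Q$ and independent of everything else. Then

$$
\bar h(Y|T_{\mathsf f})=I(Y;Y'|T_{\mathsf f})+\bar h(Y|Y',T_{\mathsf f})\le I(X_{\mathsf p};Y'|T_{\mathsf f})+\bar h(A-Z').
$$

The first term equals $N[\Phi(\mathsf C+G/Q)-\Phi(\mathsf C)]$, and the second is at most $N\log(2Q)$. Deleting $T_{\mathsf f}$ proves the other inequality. ∎

### B. Outer bounds in terms of the profile

**Theorem 1.** *For any sequence of codes with vanishing error probabilities and any state, with $Q=1+\mathsf S_{\mathsf c}/(1+\mathsf I_{\mathsf c})$,*

$$R_{\mathsf c}(s)\le\log(1+\mathsf S_{\mathsf c}),\tag{5a}$$

$$R_{\mathsf c}(s)\le\log(1+\mathsf S_{\mathsf c})+\Phi\Big(\frac{\mathsf I_{\mathsf p}}{1+\mathsf S_{\mathsf c}}\Big)-\Phi(\mathsf C+\mathsf I_{\mathsf p})+\log\Big(1+\frac{\mathsf C}{1+\mathsf I_{\mathsf p}}\Big)+1,\tag{5b}$$

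$$R_{\mathsf p}+R_{\mathsf c}(s)\le\log(1+\mathsf I_{\mathsf c}+\mathsf S_{\mathsf c})+\Phi\Big(\frac{\mathsf S_{\mathsf p}}{1+\mathsf I_{\mathsf c}}\Big)+\Phi\Big(\mathsf C+\frac{\mathsf I_{\mathsf p}}Q\Big)-\Phi(\mathsf C+\mathsf I_{\mathsf p})+2.\tag{5c}$$

The side information in the proof is that of [1], [3]. The difference is that we keep the terms involving the primary code, because the same $\Phi$ must serve all states.

*Proof.* Bound (5a) follows by giving $(W_{\mathsf p},T_{\mathsf f})$ to the CRx.

*Bound (5b).* We have $NR_{\mathsf c}\le\bar h(Y_{\mathsf c})-\bar h(Y_{\mathsf c}|W_{\mathsf c})$. Lemma 1 bounds the first term, with $A=\sqrt{\mathsf S_{\mathsf c}}X_{\mathsf c}+Z_{\mathsf c}$ of power at most $1+\mathsf S_{\mathsf c}$. The pair $(W_{\mathsf c},T_{\mathsf f}^{i-1})$ determines $X_{\mathsf c}^i$, and $W_{\mathsf c}$ is independent of $(T_{\mathsf p},T_{\mathsf f})$. Hence

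$$
\begin{aligned}
\bar h(Y_{\mathsf c}|W_{\mathsf c})&\ge\sum_i\bar h(Y_{\mathsf ci}|Y_{\mathsf c}^{i-1},W_{\mathsf c},T_{\mathsf f}^{i-1})
=\sum_i\bar h(T_{\mathsf pi}|T_{\mathsf p}^{i-1},T_{\mathsf f}^{i-1})\\
&\ge\bar h(T_{\mathsf p},T_{\mathsf f})-\sum_i\bar h(T_{\mathsf fi}|T_{\mathsf pi})\\
&\ge N\Phi(\mathsf C+\mathsf I_{\mathsf p})-N\log\Big(1+\frac{\mathsf C}{1+\mathsf I_{\mathsf p}}\Big).
\end{aligned}
$$

The last step uses linear estimation of $T_{\mathsf fi}$ from $T_{\mathsf pi}$ and Jensen's inequality.

*Bound (5c).* The vector $T_{\mathsf c}$ is a function of $(W_{\mathsf c},Z_{\mathsf p},T_{\mathsf f})$, and $(W_{\mathsf c},Z_{\mathsf p})$ is independent of $(W_{\mathsf p},T_{\mathsf p},T_{\mathsf f})$. Therefore

$$
\begin{aligned}
NR_{\mathsf p}&\le\bar h(Y_{\mathsf p})-\bar h(T_{\mathsf c}|W_{\mathsf p},T_{\mathsf f})=\bar h(Y_{\mathsf p})-\bar h(T_{\mathsf c}|T_{\mathsf f}),\\
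NR_{\mathsf c}&\le I(W_{\mathsf c};T_{\mathsf c},Y_{\mathsf c}|T_{\mathsf f})=\bar h(T_{\mathsf c}|T_{\mathsf f})+\bar h(Y_{\mathsf c}|T_{\mathsf c},T_{\mathsf f})-\bar h(T_{\mathsf p}|T_{\mathsf f}).
\end{aligned}
$$

In the sum, $\bar h(T_{\mathsf c}|T_{\mathsf f})$ cancels and three terms remain. First, Lemma 1 bounds $\bar h(Y_{\mathsf p})$, with $A=T_{\mathsf c}$ of power at most $1+\mathsf I_{\mathsf c}$. Second, $\bar h(T_{\mathsf p}|T_{\mathsf f})=N[\Phi(\mathsf C+\mathsf I_{\mathsf p})-\Phi(\mathsf C)]$. Third, for $\kappa=\sqrt{\mathsf S_{\mathsf c}\mathsf I_{\mathsf c}}\,\mathrm e^{-\mathrm j\theta_{\mathsf c}}/(1+\mathsf I_{\mathsf c})$,

$$\bar h(Y_{\mathsf c}|T_{\mathsf c},T_{\mathsf f})\le\bar h(Y_{\mathsf c}-\kappa T_{\mathsf c}|T_{\mathsf f}).$$

Here Lemma 1 applies with $A=\sqrt{\mathsf S_{\mathsf c}}X_{\mathsf c}/(1+\mathsf I_{\mathsf c})-\kappa Z_{\mathsf p}+Z_{\mathsf c}$, whose power is at most $Q$. Since $(1+\mathsf I_{\mathsf c})Q=1+\mathsf I_{\mathsf c}+\mathsf S_{\mathsf c}$, the three terms give (5c). ∎

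## IV. The Capacity Region to Within a Gap

For a set $E\subseteq(0,a]$ of *occupied levels*, write $e(x,y]=|E\cap(x,y]|$. Define $\Psi_s(E)=\Psi^{(1)}\wedge\Psi^{(2)}$, where

$$\Psi^{(1)}=d-\big[\,e(b-d,\,b\vee k]-[k-b]^+\big]^+,\tag{6a}$$

$$\Psi^{(2)}=\big(c-e(a-c,a]\big)+\big(v-e(k\vee(b-v),\,b]\big).\tag{6b}$$

Both are nonnegative. In (6a), the CRx loses one bit for each occupied level that overlaps its signal, and regains one for each unused level in $(b,k]$. In (6b), the first term is the room left at the PRx for a common cognitive message. The second is the private rate, reduced by the interfering levels that the CTx cannot hear.

Let $\mathcal R(\mathcal S)$ be the set of nonnegative vectors such that, for some $E$ common to all states,

$$R_{\mathsf p}\le|E|,\qquad R_{\mathsf c}(s)\le\Psi_s(E)\quad\text{for all }s\in\mathcal S.$$

**Condition (A).** The quantity $[b-d]^+$ has the same value $\xi$ in all states with $k>b$. If there is no such state, put $\xi=0$.

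The condition holds if $\mathsf I_{\mathsf p}$ and $\mathsf S_{\mathsf c}$ are fixed, and in particular if only $\mathsf C$ is unknown. It also holds if all four gains vary but $\mathsf I_{\mathsf p}\le\mathsf S_{\mathsf c}$ in every state.

Let $L$ be the largest of $1$, $a$ and the values of $b$ and $k$ over $\mathcal S$, and put

$$J=(4K+3)\wedge L.$$

To *reduce* a vector by $g$ means to replace each coordinate $R$ by $[R-g]^+$.

**Theorem 2.**

1. *Every vector in $\mathcal C(\mathcal S)$, reduced by $15$, lies in $\mathcal R(\mathcal S)$.*
2. *Under Condition (A), every vector in $\mathcal R(\mathcal S)$, reduced by $4\log J+39$, lies in $\mathcal C(\mathcal S)$.*

*Thus, under Condition (A), the capacity region is known to within $4\log J+54$ bits.*

### A. Outer bound region

Given a code, put $\eta(x)=\lfloor\Phi(2^x)-\Phi(1)\rfloor$ for integers $0\le x\le a$. Extend it by $\eta(x)=0$ for $x<0$ and $\eta(x)=\eta(a)$ for $x>a$. By (3), its increments are 0 or 1. Let $E=\{x:\eta(x)>\eta(x-1)\}$, so that $e(x,y]=\eta(y)-\eta(x)$ for $x\le y$. There are finitely many such sets, so we may pass to a subsequence of codes with the same $E$.

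By (2)–(4), $\eta(a)\le R_{\mathsf p}\le\Phi(2^a)+1\le|E|+3$. Consequently, for every integer $x$ and every $G$,

$$\Phi(2^x)\le\eta(x)+3,\qquad\Phi(G)\ge\eta(\lambda(G)).\tag{7}$$

In particular, $\Phi(\mathsf C+\mathsf I_{\mathsf p})\ge\eta(b\vee k)$. Bound (5a) gives $R_{\mathsf c}(s)\le d+2$, and (5b) gives

$$R_{\mathsf c}(s)\le(d+2)+(\eta(b-d)+4)-\eta(b\vee k)+([k-b]^++2)+1.$$

Hence $R_{\mathsf c}(s)\le\Psi^{(1)}+9$.

Next, $Q\ge2^v/3$, so $\mathsf C+\mathsf I_{\mathsf p}/Q\le8\cdot2^{k\vee(b-v)}$. Since $c\vee d=c+v$, bound (5c) gives

$$\eta(a)+R_{\mathsf c}(s)\le(c+v+3)+(\eta(a-c)+4)+\big(\eta(k\vee(b-v))+6\big)-\eta(b\vee k)+2.$$

This says that $R_{\mathsf c}(s)\le\Psi^{(2)}+15$, and proves part 1. ∎

### B. Transmission strategy and achievable rate region

Fix $E$ and put

$$\tau=\lceil2\log J\rceil+13,\qquad\gamma=2\tau+5\le4\log J+33.$$

Obtain $E'$ by deleting the $\gamma$ largest elements of $E$, or all of them if there are fewer. The counts $e(\cdot,\cdot]$ continue to refer to $E$. We shall achieve $R_{\mathsf p}=|E'|$ and $R_{\mathsf c}(s)\ge\Psi_s(E)-\gamma-6$.

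If $E'$ is empty, the PTx stays silent and the CTx achieves $d\ge\Psi_s(E)$. So assume $\emptyset\ne E'\subseteq(0,a-\gamma]$.

*1) The primary packets.* Transmission takes $B+1$ blocks of length $N$. In block $t$, level $x\in(0,L]$ carries a packet $D_t[x]$ of $N$ bits.

Each $\rho\in E'$ carries a *stream* $D_t[\rho]=W_t[\rho]$. It consists of fresh message bits for $L<t\le B$ and is zero for all other integers $t$. The levels in $(0,\xi]\setminus E'$ carry zero.

List $(\xi,L]\setminus E'$ as $z_1<z_2<\cdots$, so that $z_j\ge\xi+j$. If $z_j=\xi+j$, this level carries zero. Otherwise define, by induction on the level,

$$D_t[z_j]=D_{t+1}[\xi+j].\tag{8}$$

Identity (8) then holds for all $j$. The unused levels thus spell out the next block, starting at level $\xi+1$ and including that block's own previews.

Each level $x$ is either *null*, meaning identically zero, or has a *root* $\rho\in E'$ with $\rho\le x$ and $D_t[x]=W_{t+\delta}[\rho]$. The *advance* $\delta$ satisfies $0\le\delta<L$, and $\delta\ge1$ unless $x\in E'$. All packets are zero for $t\le0$ and for $t>B$.

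**Lemma 2.** *Let $0\le y\le L$ and $\varphi(y)=\xi+|(\xi,y]\setminus E'|$. The packets on levels $(0,y]$ of block $t-1$ determine the following packets of block $t$:*

*(a) those on the levels $(\xi,\varphi(y)]$;*

*(b) those on all levels in $(0,y]$ with a given root, except possibly the deepest one.*

*Proof.* We have $z_j\le y$ exactly when $\xi+j\le\varphi(y)$, so (8) gives (a). A root $\rho\le\xi$ has only one level. The levels with a root $\rho>\xi$ form an increasing chain under the map $\xi+j\mapsto z_j$. By (8), each is determined by its successor in the preceding block. This gives (b). ∎

*2) The parameters of a state.* If $\Psi_s(E)\le\gamma+6$, the CTx stays silent. In the other states, called *active*, we have $d>\gamma$. Put

$$\omega=\sqrt{\frac{\mathsf I_{\mathsf p}\mathsf I_{\mathsf c}}{\mathsf S_{\mathsf p}\mathsf S_{\mathsf c}}}\;\mathrm e^{\mathrm j(\theta_{\mathsf p}+\theta_{\mathsf c})}.$$

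Cancelling a primary codeword at the CRx multiplies it by $1-\omega$ at the PRx. Call the state *singular* if $b\ge1$ and $|1-\omega|<1/2$. Let $\tilde k=k\wedge a$ in singular states and $\tilde k=k$ otherwise. A tilde on $\Psi$ means that $\tilde k$ replaces $k$ in (6).

**Lemma 3.** $\tilde\Psi_s(E)\ge\Psi_s(E)-6$.

*Proof.* Only singular states with $k>a$ matter. From $|\omega|>1/2$ and (2) we get $b+c\ge a+d-3$. If $c\ge1$, then $|\omega|<3/2$ also gives $b+c\le a+d+3$. Thus, whether or not $c\ge1$,

$$e(b-d,a]\le e(a-c,a]+3,\qquad[a-b]^+\ge[c-d]^+-3.$$

Since $E\subseteq(0,a]$, we have $\tilde\Psi^{(2)}=\Psi^{(2)}=d+[c-d]^+-e(a-c,a]$. Also,

$$\tilde\Psi^{(1)}=d\wedge\big(d-e(b-d,a]+[a-b]^+\big)\ge d\wedge(\Psi^{(2)}-6).$$

As $d\ge\Psi_s(E)$, the claim follows. ∎

Call an active state *cancelling* if $\tilde k>b\ge1$. In such a state $\xi=[b-d]^+$ by Condition (A). Define the decoding depths

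$$a_0=a-\tau,\qquad a_1=[a-c-\tau]^+,\qquad b_0=[b-\tau]^+,\qquad k_0=[\tilde k-\tau]^+.$$

*3) The primary signal.* Take as breakpoints $0$, $L$, $\xi$, $a_0$, and the values $a_1,b_0,k_0,\varphi(k_0)$ of all active states. List the distinct ones as $0=x_0<x_1<\cdots$. *Layer* $i$ consists of the levels $(x_{i-1},x_i]$, and there are at most $J$ layers. Put

$$q_i=\tfrac18\,2^{-x_i}(1+1/J)^{-i},\qquad P_i=q_{i-1}-q_i.$$

Then

$$\frac{2^{-x_i}}{22}<q_i\le\frac{2^{-x_i}}8,\qquad\sum_{i'>i}P_{i'}\le q_i\le P_i,\qquad P_i>2^{-x_{i-1}-6}.\tag{9}$$

For each layer and block, draw an independent codebook with i.i.d. $\mathcal{CN}(0,P_i)$ entries, indexed by the packets of that layer. Let $X_{i,t}$ be the selected codeword. The PTx sends $\sum_iX_{i,t}$, which does not depend on the state.

*4) The cognitive signal.* In an active state, the CRx will recover the packets on the levels

$$
\mathcal U=\begin{cases}\big(E'\cap(0,\xi]\big)\cup(\varphi(k_0),b_0]&\text{if the state is cancelling},\\ E'\cap(0,b_0]&\text{otherwise.}\end{cases}
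$$

In a cancelling state $\xi\le b_0\le k_0$, because $d>\tau$ and $\tilde k>b$. So $\mathcal U\subseteq(0,b_0]$ in both cases. Put $\mathcal U_0=\mathcal U\cap(b-v,k_0]$ and $\mathcal U_1=\mathcal U\setminus\mathcal U_0$. Let $F$ be the set of roots of the non-null levels of $\mathcal U_0$. Then $F\subseteq(0,k_0]$ and $|F|\le|\mathcal U_0|$.

Split the rate $R_{\mathsf c}(s)=\tilde\Psi_s(E)-\gamma>0$ into

$$r_1=R_{\mathsf c}(s)\wedge\big(c-e(a-c,a]\big),\qquad r_2=R_{\mathsf c}(s)-r_1.\tag{10}$$

After each block, the CTx decodes the levels $(0,k_0]$. In block $t$ it uses two fresh, independent Gaussian codebooks:

- The *common* codeword $U_t$ has power $1/4$. It is indexed by $r_1$ new packets of $W_{\mathsf c}$ and by the packets $W_{t-1}[\rho]$, $\rho\in F$.
- The *private* codeword $V_t$ has power $2^{-c}/4$, so it reaches the PRx below the noise, as in [13]. It is indexed by $r_2$ new packets.

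The CTx sends $U_t+V_t$. In a cancelling state it adds

$$-\sqrt{\mathsf I_{\mathsf p}/\mathsf S_{\mathsf c}}\;\mathrm e^{\mathrm j\theta_{\mathsf p}}\sum_{i:\ \xi<x_i\le\varphi(k_0)}X_{i,t}.\tag{11}$$

It knows this term before block $t$ by Lemma 2(a). The power of (11) is at most $2^{b+1-d}\,2^{-\xi}/8\le1/4$, so the total power is at most $3/4$.

**Lemma 4.** *Fix $B$. In every state, and when $X_{\mathsf c}\equiv0$, the error probability averaged over the codebooks vanishes as $N\to\infty$.*

The proof is in Appendix A. To enforce the power constraints, a source sends zero in place of any block of energy above $N$. This happens with vanishing probability. Summing the $K+1$ error probabilities shows that one choice of codebooks works in all cases. The primary rate is $|E'|(B-L)/(B+1)$. Letting $B\to\infty$ and using Lemma 3 proves part 2 of Theorem 2. ∎

### C. Gap characterization for the symmetric channel in weak interference

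Fix $\mathsf S_{\mathsf p}=\mathsf S_{\mathsf c}=\mathsf S$ and $\mathsf I_{\mathsf p}=\mathsf I_{\mathsf c}=\mathsf I\le\mathsf S$, and let $\mathsf C$ and the phases vary with the state. Condition (A) holds. Write $k_s$ for the level of $\mathsf C$ in state $s$, and put

$$n=\lambda(\mathsf S),\qquad m=\lambda(\mathsf I),\qquad M=m\vee(n-m),\qquad y_s=k_s\vee(2m-n).$$

Let $\mathcal P(\mathcal S)$ be the set of nonnegative vectors that satisfy, for all $s,s'\in\mathcal S$, including $s=s'$,

$$R_{\mathsf p}\le n,\qquad R_{\mathsf c}(s)\le n,\tag{12a}$$
$$R_{\mathsf p}+R_{\mathsf c}(s)\le2n-m,\tag{12b}$$
$$R_{\mathsf p}+R_{\mathsf c}(s)\le n+M-m+y_s,\tag{12c}$$
$$2R_{\mathsf p}+R_{\mathsf c}(s)\le3n-2m+y_s,\tag{12d}$$
$$R_{\mathsf p}+R_{\mathsf c}(s)+R_{\mathsf c}(s')\le2n-m+\big(M\vee(k_s\wedge k_{s'})\big).\tag{12e}$$

**Theorem 3.** *For the symmetric channel in weak interference, every vector in $\mathcal C(\mathcal S)$, reduced by $15$, lies in $\mathcal P(\mathcal S)$. Every vector in $\mathcal P(\mathcal S)$, reduced by $4\log J+40$, lies in $\mathcal C(\mathcal S)$.*

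The proof is in Appendix B. For one state, (12) is the outer bound of [1, Lemma 2] written in levels, and (12e) is its bound on $R_{\mathsf p}+2R_{\mathsf c}$. Within the gap, ignorance at the PTx therefore has just one effect: the two copies of $R_{\mathsf c}$ in that bound may come from different states.

**Corollary 1 (price of not knowing the link).** *Let $\hat k_s=(k_s\vee M)\wedge n$ and*

$$\Delta=\tfrac14\big(\max_s\hat k_s-\min_s\hat k_s\big).$$

*If $(R_{\mathsf p},R_{\mathsf c}(s))\in\mathcal P(\{s\})$ for each $s$ separately, then $(R_{\mathsf p},([R_{\mathsf c}(s)-\Delta]^+)_s)\in\mathcal P(\mathcal S)$. If $k_s\ge m$ for all $s$, no smaller nonnegative number has this property.*

*Proof.* Only (12e) needs checking. Say $k_s\le k_{s'}$. If one of the two reduced rates is zero, (12b) suffices. Otherwise, note that (12a), (12b) and (12e) give $R_{\mathsf p}+2R_{\mathsf c}(s)\le2n-m+\hat k_s$ in each state. Averaging over $s$ and $s'$,

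$$R_{\mathsf p}+R_{\mathsf c}(s)+R_{\mathsf c}(s')-2\Delta\le2n-m+\tfrac12(\hat k_s+\hat k_{s'})-2\Delta\le2n-m+\hat k_s,$$

which implies (12e).

For sharpness, assume $\Delta>0$ and take $R_{\mathsf p}=n-m$ and $R_{\mathsf c}(s)=(n+\hat k_s)/2$. When $k_s\ge m$, inequalities (12c) and (12d) follow from (12a) and (12b), and this pair lies in $\mathcal P(\{s\})$. For the two extreme states, the left side of (12e) exceeds the right side by exactly $2\Delta$. ∎

### D. Discussion

Let $\mathsf I=\mathsf S^\alpha$ with $\alpha\le1$, let $\mathsf C=\mathsf S^\beta$ for finitely many exponents $\beta$, and let $\mathsf S\to\infty$. The gaps stay bounded, so (12) gives the generalized Degrees of Freedom (gDoF) region exactly.

- **Ignorance can be free.** Suppose all exponents satisfy $\beta\le\max\{\alpha,1-\alpha\}$, or all satisfy $\beta\ge1$. Then, at each primary rate, one primary code is gDoF-optimal for every state. The first range includes channels on which cooperation strictly helps.
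- **Ignorance can cost gDoF.** The largest price is $\frac14\min\{\alpha,1-\alpha\}$. It is attained by the two exponents $\max\{\alpha,1-\alpha\}$ and $1$.
- **An example.** Take $\alpha=1/2$, primary gDoF $1/2$ and $\beta\in\{1/2,1\}$. An informed PTx allows cognitive gDoF $3/4$ and $1$, respectively. With an uninformed PTx their sum is at most $3/2$. A primary code that is optimal for the weaker listener thus gives the stronger listener no benefit at all from its better link.

The results have three limits. First, Definition 1 excludes primary rates that can be reached only by relaying through the CTx. Theorem 3 with $K=1$, compared with [1], shows that this costs only a constant in symmetric weak interference. It can cost more elsewhere.

Second, without Condition (A) only the outer bound is proved. Different values of $[b-d]^+$ call for different starting levels in (8).

Third, we do not know whether the term $\log J$ is necessary; there is no such term in [7]. The constants are not optimized, and for one symmetric state the 5-bit gap of [1] is much smaller than ours.

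## V. Conclusions

We studied the Gaussian CCIC with a primary source that does not know the state of the cognitive pair and cannot count on its presence. Under Condition (A), a set of levels describes, up to the stated gap, what a primary code can offer to every cognitive pair in the family. A code that previews its own next block delivers these rates in all states together. For the symmetric channel in weak interference, the only conflict between states is a two-state form of the bound on $R_{\mathsf p}+2R_{\mathsf c}$.

## Appendix A: Proof of Lemma 4

*a) Preliminaries.* Condition on all messages. It suffices to bound the probability of a first wrong decision. We may therefore analyze each decoding step with all earlier decisions, including those of the CTx, replaced by their true values. Every transmitted codeword then has a fixed index in its own codebook. The codewords are thus independent white Gaussian sequences, even if they carry a common packet.

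The *load* of a codeword at a receiver is the number of packets in its index that the receiver treats as unknown. In each step the receiver treats specified codewords as noise, for a total noise variance $\nu$. Of the others, it subtracts those of load zero and jointly decodes the rest. By random coding for the Gaussian multiple access channel [15, Ch. 4], the step succeeds with probability tending to 1 if every nonempty set $\mathcal A$ of codewords being decoded satisfies

$$\text{total load of }\mathcal A<\log\big(1+(\text{received power of }\mathcal A)/\nu\big).\tag{13}$$

Since $q_{i-1}/q_i=2^{x_i-x_{i-1}}(1+1/J)$,

$$\nu<(1+1/J)Gq_i\quad\Longrightarrow\quad x_i-x_{i-1}<\log(1+GP_i/\nu).\tag{14}$$

**Lemma 5.** *Suppose the layers arrive with gain $G$. Let $z\le\lambda(G)-\tau$ be a breakpoint, and let $\nu\le2+G\sum_{x_i>z}P_i$. Then (13) holds for every nonempty set of layers contained in $(0,z]$.*

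*Proof.* For $i\in\mathcal A$, put $\nu_i=\nu+G\sum_{i'\in\mathcal A,\,i'>i}P_{i'}$. Then $\nu_i\le2+Gq_i$. By (9), $Gq_i>2^\tau/22>2J$, so (14) applies to $\nu_i$. The sum of the resulting inequalities telescopes to (13). ∎

Lemma 5 with $z=k_0$ shows that the CTx decodes correctly. With $z=a_0$, it shows that the PRx does so whenever the CTx is silent or absent. Now fix an active state.

*b) Decoding at the CRx.* The CRx works backward from block $B+1$. On reaching block $t$, it knows the packets on $\mathcal U$ in all later blocks, and it knows $W_{t'}[\rho]$ for $t'\ge t$ and $\rho\in F$. Hence it knows the packets on $\mathcal U_0$ in block $t$.

Consider a level in $(0,b_0]\setminus\mathcal U$. In a cancelling state it is null or is removed by (11). Otherwise it is null, or it has a root in $\mathcal U$ and a positive advance, and so is known. The CRx therefore only has to decode the packets on $\mathcal U_1$, together with $U_t$ and $V_t$. Doing so continues the induction.

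The layers deeper than $b_0$ are treated as noise, so $\nu\le1+2^{\tau-2}\le2^{\tau-1}$. Lemma 5 covers the sets $\mathcal A$ that consist of layers only. For any other set, put

$$(g,r)=\begin{cases}(d,\ r_1+r_2+|F|)&\text{if }U_t\in\mathcal A,\\(v,\ r_2)&\text{if }U_t\notin\mathcal A\text{ and }V_t\in\mathcal A.\end{cases}$$

We claim that

$$r+|\mathcal U_1\cap(b-g,b_0]|\le g-\tau-5.\tag{15}$$

*First case.* Since $v\le d$, we have $\mathcal U_0\subseteq(b-d,b_0]$. The left side of (15) is thus at most $R_{\mathsf c}(s)+|\mathcal U\cap(b-d,b_0]|$. As $R_{\mathsf c}(s)\le\tilde\Psi^{(1)}-\gamma$, it suffices to show

$$|\mathcal U\cap(b-d,b_0]|\le d-\tilde\Psi^{(1)}.\tag{16}$$

This is trivial if $b_0=0$, so let $b_0>0$. In a non-cancelling state $\tilde k\le b$, and the left side is at most $e(b-d,b]=d-\tilde\Psi^{(1)}$. In a cancelling state the set in (16) is $(\varphi(k_0),b_0]$. Moreover, $\varphi(k_0)\ge k_0-e(b-d,\tilde k]$ and $k_0-b_0=\tilde k-b$. The set therefore has at most $[e(b-d,\tilde k]-(\tilde k-b)]^+$ elements, which is (16).

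*Second case.* Here $r_2>0$, so (10) and (6b) give

$$r_2\le v-e(\tilde k\vee(b-v),b]-\gamma.$$

In particular $v=d-c>0$. The set $\mathcal U_1\cap(b-v,b_0]$ lies in $(k_0\vee(b-v),b_0]$. It is empty in a cancelling state. Otherwise it is contained in $E$ and has at most $e(\tilde k\vee(b-v),b]+\tau$ elements. Since $\gamma=2\tau+5$, (15) follows.

Now let $i$ be the first layer in $\mathcal A$ and put $y=[b-g-x_{i-1}]^+$, with $y=0$ if $\mathcal A$ has no layer. By (15), the load of $\mathcal A$ is at most $g+y-\tau-5$. If $y=0$, a cognitive codeword in $\mathcal A$ has received power at least $2^{g-2}$. If $y>0$, layer $i$ has received power above $2^{b-x_{i-1}-6}=2^{g+y-6}$. In both cases the right side of (13) exceeds $g+y-\tau-5$, as required.

*c) First pass at the PRx.* In every block, the PRx successively decodes the layers with $x_i\le a_1$. For such a layer, with $\epsilon=1/(8J)$,

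$$\epsilon^2\mathsf S_{\mathsf p}q_i>\frac{2^{c+\tau}}{22\cdot64J^2}>2^{c+2}>1+\mathsf I_{\mathsf c}.$$

The signal $T_{\mathsf c}$ is a linear combination of independent codewords and noise, with variance at most $1+\mathsf I_{\mathsf c}$. Subtract the earlier layers from $Y_{\mathsf p}$, including their contribution through (11). By the triangle inequality and (9), the component along layer $i$ has standard deviation at least $(1-\epsilon)\sqrt{\mathsf S_{\mathsf p}P_i}$. The remainder is independent of it and has standard deviation at most $(1+\epsilon)\sqrt{\mathsf S_{\mathsf p}q_i}$. Since $(1+\epsilon)^2/(1-\epsilon)^2<1+1/J$, implication (14) applies with $G=(1-\epsilon)^2\mathsf S_{\mathsf p}$.

The PRx now knows every stream except those in $E''=E'\cap(a_1,a]$. If $E''$ is empty, it is done. Otherwise all $\gamma$ deleted elements of $E$ exceed $a_1$, so $|E''|\le e(a-c,a]+\tau-\gamma$. By (10),

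$$r_1+|E''|\le c-\tau-5.\tag{17}$$

In particular $c\ge1$, and $U_t$ arrives with power at least $2^{c-2}$. In the second pass the PRx treats $V_t$ as noise. Together with $Z_{\mathsf p}$, it has received variance below 2.

*d) Second pass in a non-singular state.* The PRx works backward. On reaching block $t$, it knows all streams at times after $t$, and it knows $W_t[\rho]$ for $\rho\in F$. The only unknown levels of block $t$ are then those in $E''\setminus F$. The load of $U_t$ is $r_1+|F\cap E''|$. No layer needs to be treated as noise, so $\nu\le2$.

A set containing $U_t$ has load at most $r_1+|E''|$, and so satisfies (13) by (17). Every layer has gain $\mathsf S_{\mathsf p}$ or $|1-\omega|^2\mathsf S_{\mathsf p}\ge\mathsf S_{\mathsf p}/4$. A set of layers whose first element is $i$ therefore has received power above $2^{a-x_{i-1}-8}$. Its load is at most $a-\gamma-x_{i-1}$, so it also satisfies (13). The PRx obtains all streams at time $t$, and $W_{t-1}[\rho]$ for $\rho\in F$.

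*e) Second pass in a singular state.* Here $k_0\le a_0$, and the PRx works forward. On reaching block $t$, it knows the levels $(0,a_0]$ of all earlier blocks. It thus knows the packets forwarded in $U_t$, whose load is therefore $r_1$. If (11) is present, the PRx knows it by Lemma 2(a) and subtracts it. All layers then have gain $\mathsf S_{\mathsf p}$.

By Lemma 2(b) and the first pass, at most $|E''|$ levels in $(0,a_0]$ are unknown. The deeper layers are treated as noise, so $\nu\le2+2^{\tau-2}\le2^{\tau-1}$. Sets of layers satisfy (13) by Lemma 5, and sets containing $U_t$ satisfy it by (17). The PRx obtains the levels $(0,a_0]$ of block $t$, which include $E'$.

For fixed $B$ there are finitely many decoding steps, so the lemma follows. ∎

## Appendix B: Proof of Theorem 3

By Theorem 2, it suffices to show that $\mathcal R(\mathcal S)\subseteq\mathcal P(\mathcal S)$ and that every integer vector in $\mathcal P(\mathcal S)$ lies in $\mathcal R(\mathcal S)$. Let $f(z)=z-e(0,z]$ count the unused levels in $(0,z]$. This function is nondecreasing, and (6) becomes

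$$n-\Psi_s(E)=\max\big\{0,\ \ m-f(m\vee k_s),\ \ e(n-m,n]+e(y_s,m]\big\}.\tag{18}$$

*a) Necessity.* Let $R=|E|$ and $\ell_s=n-\Psi_s(E)$. Inequality (12a) is clear. Counting the levels outside the indicated intervals gives

$$
\begin{aligned}
e(n-m,n]&\ge R-(n-m),\\
e(n-m,n]+e(y_s,m]&\ge R-(M-m)-y_s,\\
e(y_s,m]&\ge R-(n-m)-y_s.
\end{aligned}
$$

By (18), the first line gives (12b), the second gives (12c), and the first plus the third gives (12d).

For (12e), let $k_s\le k_{s'}$ and $z=M\vee k_s$. Then

$$\ell_s\ge m-f(z)\ge m-z+e(0,n-m],\qquad\ell_{s'}\ge e(n-m,n].$$

Adding gives $\ell_s+\ell_{s'}\ge R+m-z$, which is (12e).

*b) Sufficiency.* Take an integer vector in $\mathcal P(\mathcal S)$. Put $\ell_s=n-R_{\mathsf c}(s)$, $\mu=n-M$ and $H=R_{\mathsf p}-(M-m)$. If $H\le0$, the set $E=(m,M]$ is large enough and makes (18) zero. Assume $H>0$. Inequalities (12a)–(12e) give, in order,

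$$
\begin{gathered}
H-\mu\le m,\qquad\ell_s\ge H-\mu,\qquad\ell_s\ge H-y_s,\\
\ell_s\ge2(H-\mu)-y_s,\qquad\ell_s+\ell_{s'}\ge H-[k_s-M]^+.
\end{gathered}\tag{19}
$$

Choose

$$u=\min\{\mu,\ H,\ \min_s\ell_s\},\qquad w=H-u,\qquad E=(0,w]\cup(m,M]\cup(n-u,n].$$

There are three possibilities:

- $u=\mu$, so that $w=H-\mu$;
- $u=H$, so that $w=0$;
- $u=\ell_{s'}$ for some $s'$, so that $w\le\mu$.

In each of them, (19) gives $w\le m$ and $w-[k_s-M]^+\le\ell_s$ for all $s$. The three intervals in $E$ are therefore disjoint, and $|E|=R_{\mathsf p}$. It remains to bound the last two terms of (18) by $\ell_s$.

The levels in $(w,m]$ and $(M,n-u]$ are unused. Hence

$$m-f(m\vee k_s)\le w-\min\{[k_s-M]^+,\ \mu-u\}=\max\{w-[k_s-M]^+,\ H-\mu\}\le\ell_s.$$

The last term of (18) equals $u+[w-(n-m)]^++[w-y_s]^+$. If $w\le n-m$, this is $\max\{u,H-y_s\}\le\ell_s$. If $w>n-m$, then $\mu=n-m<w$, which forces $u=\mu$. The term then equals $\max\{H-\mu,\ 2(H-\mu)-y_s\}$, which is at most $\ell_s$ by (19). ∎
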